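# Limits of decorrelation by inhibitory feedback in linear networks with equal synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory feedback can suppress the low-frequency power of the population rate by the square of the feedback gain. In a random network with $K$ synapses per neuron, this gain cannot exceed about $\sqrt K$ without loss of stability. Here, we ask how far the suppression can be pushed if the wiring is chosen freely. We consider linear first-order low-pass neurons with inhibitory synapses of equal strength, without delays or autapses. We prove that the largest stable gain, over all wirings and network sizes, is $(1+o(1))K^2/\Lambda$. The smallest relative population power is therefore $(\Lambda^2+o(1))K^{-4}$. The number $\Lambda\approx1.8$ is the Schur–Siegel–Smyth constant of algebraic number theory. With at most $N$ neurons, the largest gain is of order $\min(N,K^2)$. Hence, of the order of $\sqrt N$ synapses per neuron are necessary and sufficient to reach a fixed fraction of the all-to-all gain. If pairs of neurons may be joined by a bounded number of synapses, this is possible with almost no increase in the mean single-neuron variance. Every stable network with gain at least $2K$, however, is non-normal and can be destabilized by removing neurons.

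### Author summary

Stronger inhibition makes the summed activity of a network quieter, but it eventually destabilizes other activity patterns. A good wiring spreads this side effect thinly over many oscillating patterns. The number of such patterns is limited, because synapses come in whole numbers. For linear inhibitory networks with equal synapses, we determine the resulting limit on noise suppression, including its leading constant. The constant turns out to be the subject of a century-old problem in number theory.

## 1 Introduction

Neurons which share presynaptic partners can nevertheless fire almost independently [1, 2]. Tetzlaff, Helias, Einevoll and Diesmann [1] traced this decorrelation to the negative feedback acting on the population rate. In their linear model of an inhibitory network, each neuron receives $K$ synapses of weight $-w$. The low-frequency population power is then reduced by the factor $(1+\bar w)^2$, where $\bar w=Kw$ is the feedback gain. They also noted that the effect has an end: as $w$ grows, the eigenvalues of the random connectivity matrix [3] leave the stable region. For connection probability $\epsilon$, this happens near $\bar w=\sqrt{K/(1-\epsilon)}$. It is not evident how much of this limit is due to inhibition and how much to randomness.

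Several studies have related correlations to connectivity [4, 5] or extended the decorrelation mechanism to heterogeneous networks [6, 7]. Continuous weights have been optimized numerically for stability [8] and for noise cancellation [9]. Integer weights are known to constrain optimally synchronizing networks [10]. For inhibitory networks with equal weights, the best wirings we know of in earlier work are the regular tournaments, in which each pair of neurons is connected in exactly one direction. Their eigenvalues have real part at least $-1/2$ [11], so they are stable for $\bar w<2K$.

The closest mathematical results describe when a *given* list of numbers is the spectrum of a nonnegative matrix [12], or the nonzero spectrum of a primitive integer matrix [13]. They do not say which lists are best for stability. We will see that this depends on the traces of totally positive algebraic integers, a subject begun by Schur, Siegel and Smyth [14–16] and recently transformed by Smith [17].

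In this article, we optimize over all wirings. Sec. 2.1 reduces the suppression of fluctuations to a stability problem, and Sec. 2.2 identifies the networks for which $2K$ is the limit. Sec. 2.3 contains the main result, the asymptotic value $K^2/\Lambda$ of the largest stable gain. In Sec. 2.4, we take the network size and the single-neuron fluctuations into account. The scope of the results is discussed in Sec. 3. All proofs are given in Sec. 4.

## 2 Results

A *wiring* with in-degree $K\ge1$ is an $N\times N$ matrix $G$ of nonnegative integers with zero diagonal and all row sums equal to $K$. The entry $G_{ij}$ counts the synapses from neuron $j$ to neuron $i$. We call the wiring *regular* if its column sums equal $K$ too, and *simple* if all entries are $0$ or $1$.

We use the linear model of [1] with exponential kernel,

$$\tau\dot{\boldsymbol r}=-\boldsymbol r-wG\boldsymbol r+\boldsymbol\xi ,\qquad w>0,\tag{1}$$

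driven by independent white noises $\xi_i$ of power $\rho^2$. Throughout, $\lambda=x+iy$ denotes an eigenvalue or a polynomial root. Put

$$\delta(G)=-\min_\lambda \operatorname{Re}\lambda .$$

This number is positive, because $G$ has trace zero and the eigenvalue $K$. The network is stable if and only if

$$\bar w=Kw<\bar w_{\rm c}(G):=K/\delta(G).\tag{2}$$

### 2.1 Feedback gain and population-rate fluctuations

A stable network has the spectral matrix $C(\omega)=\rho^2M^{-1}(M^{-1})^*$, where $M=(1+i\omega\tau)I+wG$. Let $\Phi$ be the zero-frequency power of the population rate divided by its value in the unconnected network. With $\mathbf 1$ the vector of ones,

$$\Phi=\frac1N\big\|\mathbf 1^{\rm T}(I+wG)^{-1}\big\|^2\ \ge\ \frac1{(1+\bar w)^2}.\tag{3}$$

The inequality follows from $\mathbf 1^{\rm T}(I+wG)^{-1}\mathbf 1=N/(1+\bar w)$ and the Cauchy–Schwarz inequality.

For regular wirings, (3) is an equality. In this case the population model of [1] is exact, and so is its power ratio between the feedback and the feedforward scenario,

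$$\alpha(0)=\frac{1}{\bar w^2+(1+\bar w)^2}.$$

The mean integral variance $\bar A$ and covariance $\bar C$ obey $\bar A+(N-1)\bar C=\rho^2\Phi$. Thus $\Phi$ also measures the distance of the mean covariance from its lower bound $-\bar A/(N-1)$. To minimize these quantities, we have to maximize $\bar w_{\rm c}$, and to do so with regular wirings.

### 2.2 Normal and lesion-tolerant networks

We call a network *lesion tolerant* if it remains stable after the removal of any set of neurons.

**Proposition 1.** *If a stable network is lesion tolerant, or if its wiring is a normal matrix, then $\bar w<2K$. A regular tournament on $2K+1$ neurons is normal, and is stable and lesion tolerant for every $\bar w<2K$.*

Thus no symmetric or circulant wiring improves on the tournament. One might expect that no wiring does, since for $w\ge2$ every inhibitory cycle is unstable in isolation. This expectation fails. Sec. 4.4 gives a regular simple wiring with $K=5$ and $\bar w_{\rm c}\approx14.2$.

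### 2.3 The largest stable gain

An algebraic integer is *totally positive* if all roots of its minimal polynomial are positive reals. The Schur–Siegel–Smyth constant is

$$\Lambda=\liminf\ \frac{\operatorname{tr}(t)}{\deg(t)},$$

taken over distinct totally positive algebraic integers $t$. Its exact value is unknown. The current bounds are $1.8022\le\Lambda\le1.8216$ [18–20].

**Theorem 1.** *Every wiring satisfies*

$$\bar w_{\rm c}(G)\le\min(N-1,\;2K^2).\tag{4}$$

*Let $\bar w_{\max}(K)$ be the supremum of $\bar w_{\rm c}$ over all wirings with in-degree $K$ and arbitrary size. Then*

$$\lim_{K\to\infty}\frac{\bar w_{\max}(K)}{K^2}=\frac1\Lambda .\tag{5}$$

*The same limit is obtained if only regular simple wirings are admitted.*

By (3), the infimum of $\Phi$ over stable networks and the infimum of $\alpha(0)$ over stable regular networks are

$$\Phi_{\min}=\frac{\Lambda^2+o(1)}{K^4},\qquad \alpha_{\min}(0)=\frac{\Lambda^2+o(1)}{2K^4}.$$

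The following heuristic explains (5). Suppose that $n$ eigenvalues lie close to the line $x=-\delta$, and that the only other nonzero eigenvalue is $K$.

1. Without autapses, $\operatorname{tr}G=0$. Hence $n\delta\approx K$ and $\bar w_{\rm c}\approx n$. The gain equals the number of modes which share the destabilization.
2. All synapses have the same sign, so $\operatorname{tr}G^2\ge0$. The squared frequencies $y^2$ of these modes can therefore add up to at most about $K^2$.
3. The synapses are equal, so the eigenvalues are algebraic integers. The numbers $-\lambda^2\approx y^2$ are nearly positive, and their mean cannot be much smaller than $\Lambda$.

Together, these suggest $n\lesssim K^2/\Lambda$. The upper bound is proved for arbitrary spectra in Sec. 4.2. For the converse, we construct integer polynomials whose roots lie within $O(K^{-2})$ of the line $x=-\delta$ and have nearly the least possible mean of $y^2$ (Sec. 4.3). We then convert them into wirings (Sec. 4.4).

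| Wirings | Largest gain | Bound (3) on $\Phi$, to leading order |
|---|---|---|
| Random (estimate of [1, 3]) | $\sqrt{K/(1-\epsilon)}$ | $(1-\epsilon)/K$ |
| Normal or lesion tolerant | $2K$ | $1/(4K^2)$ |
| All | $(1+o(1))K^2/\Lambda$ | $\Lambda^2/K^4$ |

**Table 1.** Stability limits at in-degree $K$.

### 2.4 Network size and single-neuron fluctuations

The wirings constructed for (5) may be very large. They may also amplify noise through hidden feedforward structure [21], so that a quiet population could consist of very noisy neurons. Neither drawback is needed for a gain of order $K^2$.

**Theorem 2.** *For every $\varepsilon>0$ there are constants $c_1,c_2,c_3>0$ with the following property. For each square number $m\ge4$, there is a regular wiring with $N=c_1m^2$, $K=c_2m$ and entries below $10^4$ which is stable at $\bar w=c_3N$. At this gain,*

$$\sup_\omega\frac1N\operatorname{tr}C(\omega)\le(1+\varepsilon)\rho^2,\qquad \frac1N\sum_i\operatorname{Var}r_i(t)\le(1+\varepsilon)\frac{\rho^2}{2\tau}.\tag{6}$$

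Here $\rho^2$ and $\rho^2/2\tau$ are the peak power and the variance of an unconnected neuron.

**Corollary.** *There is an absolute constant $c>0$ such that, among wirings with at most $N\ge2$ neurons and in-degree at most $K$,*

$$c\min(N,K^2)\le\max\bar w_{\rm c}\le\min(N-1,\,2K^2).$$

*This also holds within the class of regular simple wirings.*

The all-to-all network has $\bar w_{\rm c}=N-1$. A fixed fraction of this gain is thus available with in-degree of order $\sqrt N$, and with no smaller order.

## 3 Discussion

We have shown that the suppression described in [1] has a ceiling which no wiring with equal inhibitory synapses can pass. It lies far beyond the values for random networks and for tournaments. Finding its leading constant exactly is equivalent to determining $\Lambda$. In terms of graphs, (5) says that the least real part of an eigenvalue of a loopless $K$-regular digraph is at most $-(\Lambda-o(1))/K$, and that this is sharp.

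The ceiling depends on the assumptions. With autapses, $G=KI$ is stable at every gain. With freely tunable weights, two inputs per neuron suffice for stability at all gains below $N-1$ (Sec. 4.4), although such networks need not attain equality in (3). With excitatory synapses, $\operatorname{tr}G^2$ can be negative, and our upper bound does not apply. Delays and other kernels change the criterion (2).

We do not propose the extremal networks as models of cortex. They require $w$ of order $K$, whereas the reduction of integrate-and-fire dynamics in [1] assumes weak synapses. They apply to systems whose units remain linear at high gain. Proposition 1 also shows that every stable gain beyond $2K$ is paid for with a vulnerability to lesions.

Two questions remain open. The constants in Theorem 2 are very poor, and we do not know whether the sharp constant $1/\Lambda$ can be reached with polynomial size or with bounded single-neuron variance. Moreover, we have proved (6) only for wirings with multiple synapses.

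## 4 Methods

Auxiliary symbols are local to each subsection.

### 4.1 Elementary bounds

The eigenvalues of a wiring, counted with multiplicity, satisfy $|\lambda|\le K$. From $\operatorname{tr}G=0$ and $\operatorname{tr}G^2\ge0$ we have

$$\sum x=0,\qquad \sum y^2\le\sum x^2.\tag{7}$$

*Proof of (4).* One eigenvalue equals $K$, so $K\le(N-1)\delta$. Next, let $n$ be the number of nonzero eigenvalues. Summing $(x+\delta)(K-x)\ge0$ over them gives $\sum x^2\le nK\delta$. Their product is a nonzero integer. By the inequality of arithmetic and geometric means,

$$n\le\sum|\lambda|^2\le2\sum x^2\le2nK\delta .$$

Hence $\delta\ge1/(2K)$. ∎

*Proof of Proposition 1.* If $G$ is normal, stability means that the symmetric part of $I+wG$ is positive definite. Testing it on $e_i-e_j$ for a pair with $G_{ij}\ge1$ gives $w<2$.

For an arbitrary wiring, remove all neurons outside a shortest directed cycle, of length $l\ge2$. This cycle has no chords. The remaining eigenvalues are therefore $g\,e^{2\pi ij/l}$ with $g\ge1$, and one of them has real part at most $-1/2$. Lesion tolerance thus requires $w<2$.

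A regular tournament satisfies $G+G^{\rm T}=J-I$, where $J$ is the matrix of ones. It is therefore normal. The symmetric part of $I+wG$ is $(1-w/2)I+wJ/2$. For $w<2$, this matrix and all its principal submatrices are positive definite. ∎

### 4.2 The asymptotic upper bound

We use Smith's theorem that Smyth's method of auxiliary polynomials is sharp ([17]; Corollary 1.2 in arXiv version 1):

> For every $0<\ell_1<\Lambda$, there are finitely many nonzero $Q_j\in\mathbb Z[t]$ and numbers $a_j>0$ such that $t\ge\ell_1+\sum_ja_j\log|Q_j(t)|$ for all $t>0$.

Fix $0<\ell<\ell_1<\Lambda$ and define

$$\Psi(\lambda)=y^2-\sum_ja_j\log|Q_j(-\lambda^2)| .$$

This is a continuous map from $\mathbb C$ to $(-\infty,\infty]$, and $\Psi\ge\ell_1$ on the imaginary axis. The set $\{\Psi+|x|\le\ell\}$ is compact and does not meet that axis. On this set, $\Psi$ is bounded below and $|x|$ is bounded away from zero. Hence there is $b\ge1$ with

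$$\Psi(\lambda)+b|x|\ge\ell\qquad\text{for all }\lambda\in\mathbb C.\tag{8}$$

Call the finitely many roots of the polynomials $Q_j(-s^2)$ *exceptional*. Choose $\delta_0\in(0,1]$ so that none of them has real part in $[-\delta_0,0)$.

Let $G$ be a wiring with $\delta=\delta(G)\le\delta_0$, and let $n$ be the number of its non-exceptional eigenvalues. These include all eigenvalues with $x<0$, so $n\ge1$. By (7), the positive and the negative real parts have the same total modulus, which is at most $n\delta$. Therefore

$$\sum|x|\le2n\delta,\qquad \sum y^2\le\sum x^2\le(K+1)n\delta .$$

The non-exceptional eigenvalues are the roots of a monic integer polynomial. The product of $Q_j(-\lambda^2)$ over them is thus a nonzero integer. Summing (8) over them gives

$$\ell n\le\sum y^2+b\sum|x|\le(K+1+2b)\,n\delta .$$

Every wiring consequently satisfies $\delta\ge\min\{\delta_0,\ \ell/(K+1+2b)\}$. Since $b$ and $\delta_0$ do not depend on $K$ or $N$, letting $\ell\uparrow\Lambda$ yields $\limsup\bar w_{\max}(K)/K^2\le1/\Lambda$. ∎

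### 4.3 Integer polynomials with roots in a thin strip

The distribution theorems of [17, 18, 22] place the conjugates of algebraic integers in a fixed set. We need a strip which moves and shrinks with the degree. Our rounding proceeds in two stages, with a Chebyshev factor absorbing the leading coefficients. This strategy is taken from Robinson [23] and Smith [17].

**Lemma 1.** *For every $\ell>\Lambda$, there are integers $D,k_0$ and a number $\delta_0>0$ such that the following holds. Let $k\ge k_0$, $n=Dk$ and $0<\delta\le\delta_0$, with $n\delta\in\mathbb Z$. Then there is a monic $f\in\mathbb Z[s]$ of degree $n$ whose roots satisfy*

$$|x+\delta|<1/k,\qquad\sum x=-n\delta,\qquad\sum y^2\le\ell n.$$

*Proof.* **Parameters.** Choose $\ell_1>\Lambda$ and a positive integer $L$ with $\ell_1+321/L\le\ell$. Put $h_j=2^{-j}$ for $1\le j\le L$, and $\delta_0=h_L$.

Only finitely many totally positive algebraic integers have bounded degree and trace. We can therefore choose one whose conjugates $t_1,\dots,t_{d/2}$ have mean at most $\ell_1$, with $d$ so large that

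$$(d/\delta_0)^L\le e^d.\tag{9}$$

The polynomial $P(s)=\prod_i(s^2+t_i)\in\mathbb Z[s]$ has $d$ distinct, purely imaginary roots $\theta$. Set

$$m=kL,\qquad p=10kd,\qquad D=d(L+10),\qquad z=s+\delta ,$$

so that $n=md+p$.

**Chebyshev factors.** For $h>0$ and $\operatorname{Re}z\ne0$, let $\phi=\phi_h(z)$ be the solution of $z=\phi-h^2/\phi$ with $|\phi|>h$. Define $T_{0,h}=1$ and, for $\nu\ge1$,

$$T_{\nu,h}(z)=\phi^\nu+(-h^2/\phi)^\nu .$$

These are monic real polynomials, and $T_{\nu,h}=z^\nu+\nu h^2z^{\nu-2}+\cdots$ for $\nu\ge2$. Clearly $|T_{\nu,h}|\le2|\phi|^\nu$. Furthermore,

$$|\operatorname{Re}z|=|\operatorname{Re}\phi|\,(1-h^2/|\phi|^2)\le2(|\phi|-h).$$

If $|\operatorname{Re}z|\ge h/\nu$, it follows that $(|\phi|/h)^{2\nu}\ge2$. Hence

$$|T_{\nu,h}(z)|\ge\tfrac12|\phi_h(z)|^\nu\qquad\text{for }|\operatorname{Re}z|\ge h/\nu.\tag{10}$$

Let $u=|z|+\delta_0$. For $h\ge\delta_0$ we have $u\le|\phi|+2h\le3|\phi|$, and so $\log(u/|\phi|)\le6h/u$. For $h\ge u$, this logarithm is negative. The $h_j$ smaller than $u$ add up to less than $2u$. Thus

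$$\prod_{j=1}^L|\phi_{h_j}(z)|\ge e^{-12}(|z|+\delta_0)^L.\tag{11}$$

Now define

$$F(z)=\prod_\theta\prod_{j=1}^LT_{k,h_j}(z-\theta),\qquad\Pi=\prod_\theta(|z-\theta|+\delta_0).$$

The polynomial $F$ is real and monic, has degree $md$, and its roots sum to zero. By (10) and (11),

$$|F(z)|\ge2^{-dL}e^{-12kd}\,\Pi^m\qquad\text{for }|\operatorname{Re}z|\ge1/k.\tag{12}$$

**Rounding the leading coefficients.** Let

$$g=FS,\qquad S(z)=T_{p,4}(z)+\sum_{i=1}^pc_iT_{p-i,4}(z).$$

Since $FT_{p-i,4}$ is monic of degree $n-i$, we can choose $c_1,\dots,c_p\in[-\frac12,\frac12]$ successively so that the coefficients of $s^{n-1},\dots,s^{md}$ in $g$ are integers. The coefficient of $s^{n-1}$ in $FT_{p,4}$ is already the integer $n\delta$, so $c_1=0$. For $|\operatorname{Re}z|\ge1/k$, (10) gives

$$|S(z)|\ge|\phi_4(z)|^p\Big(\frac12-\sum_{i\ge1}4^{-i}\Big)\ge\frac{4^p}6 .\tag{13}$$

**Rounding the remaining coefficients.** The $md$ integer polynomials

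$$s^i\,P(s)^j\,P'(s)^{m-1-j},\qquad0\le i<d,\quad0\le j<m,$$

form a basis of the real polynomials of degree below $md$. Indeed, suppose that $\sum_jR_jP^jP'^{\,m-1-j}=0$ with $\deg R_j<d$. As $P$ and $P'$ are coprime, $P$ divides $R_0$, so $R_0=0$. We divide by $P$ and repeat.

Expand the part of $g$ of degree below $md$ in $s$ in this basis, and round each coordinate to a nearest integer. This turns $g$ into a monic $f\in\mathbb Z[s]$. To bound the error, note that

$$|P(s)|\le\Pi,\qquad |P'(s)|\le d\,\Pi/\delta_0,\qquad |s|^i\le C_0\Pi\quad(i<d).$$

The constant $C_0$ depends only on $P$ and $\delta_0$, because $\Pi\ge\prod_\theta\max(|s-\theta|,\delta_0)$. With (9),

$$|f-g|\le C_0\,md\,e^{kd}\,\Pi^m .$$

By (12) and (13), for $|\operatorname{Re}z|\ge1/k$,

$$\frac{|f-g|}{|g|}\le6\cdot2^{dL}C_0\,md\,\big(e^{13}/4^{10}\big)^{kd}.$$

Since $e^{13}<4^{10}$, this is less than one for all large $k$, uniformly in $\delta$. All roots of $f$ therefore satisfy $|x+\delta|<1/k$.

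**Moments.** As polynomials in $z$, $f$ and $g$ share their three leading coefficients. Their roots thus have the same first two power sums. The first is zero, which gives $\sum x=-n\delta$. The second satisfies

$$-\sum z^2=m\sum_\theta|\theta|^2+2kd\sum_jh_j^2+32p+2c_2\le md\,\ell_1+\big(320+\tfrac23\big)kd+1.$$

Finally, $\sum y^2\le-\sum z^2+n/k^2$. For large $k$, this is at most $md\,\ell_1+321kd\le\ell n$. ∎

### 4.4 From polynomials to wirings

We use the trace-zero case of a theorem of Laffey and Šmigoc [12]:

> Suppose that a monic real polynomial has one positive root and that all other roots have nonpositive real part. If the roots have sum zero and a nonnegative sum of squares, then the companion matrix of the polynomial is nonnegative.

The degrees are then equalized by Marcus's state-splitting argument [24], which we include for completeness.

**Lemma 2.** *Let $f\in\mathbb Z[s]$ be monic and nonconstant. Suppose that its roots have negative real parts, sum $-K$, and sum of squares at least $-K^2$. Then there is a regular simple wiring with in-degree $K$ whose nonzero eigenvalues are $K$ and the roots of $f$.*

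*Proof.* The companion matrix $A$ of $(s-K)f(s)$ is a nonnegative integer matrix. It is irreducible because $f(0)\neq0$. Its Perron root is its only positive eigenvalue, $K$. It therefore has positive integer right and left eigenvectors $\pi$ and $u$ for this eigenvalue.

Suppose that a row of $A$ has sum greater than $K$. Write it as a sum of unit rows $e_j^{\rm T}$, and give each the weight $\pi_j$. Among any $K$ of them, a nonempty subfamily has total weight divisible by $K$. The weight of the whole row is also divisible by $K$. The row thus splits into two nonzero rows with weights divisible by $K$.

Let $U$ be the matrix obtained by replacing the row with these two. Let $V$ be the $0/1$ matrix which adds them again, so that $A=VU$. The matrix $A'=UV$ has the same nonzero eigenvalues as $A$, and each of its column sums is a column sum of $A$. It has the positive integer eigenvectors $\pi'=U\pi/K$ and $u'=V^{\rm T}u$.

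Each such step increases the size of the matrix and preserves the sum of the entries of $\pi$. The process therefore stops. All row sums are then at most $K$, and $u^{\rm T}A\mathbf 1=Ku^{\rm T}\mathbf 1$ forces them to equal $K$. Repeating the process for the transpose makes the column sums equal to $K$ as well.

Finally, pass to the line digraph, whose vertices are the individual edges. This again replaces a product $VU$, of two incidence matrices, by $UV$. The result is a $0/1$ matrix with all row and column sums $K$ and the same nonzero eigenvalues. Its trace is zero, so its diagonal vanishes. ∎

*Proof of the lower bound in (5).* Fix $\ell>\Lambda$. For large $K$, apply Lemma 1 with

$$k=\Big\lfloor\frac{K^2}{D\ell}\Big\rfloor,\qquad\delta=\frac Kn=\frac{\ell+o(1)}K .$$

Since $1/k=O(K^{-2})$, all roots of $f$ have negative real part. Their sum is $-K$, and $\sum\lambda^2\ge-\ell n\ge-K^2$. Lemma 2 provides a regular simple wiring with

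$$\bar w_{\rm c}\ge\frac K{\delta+1/k}=(1-o(1))\frac{K^2}\ell .$$

Letting $\ell\downarrow\Lambda$ completes the proof of Theorem 1. ∎

*An example.* The polynomial $f=(s^4+s^3+3s^2+s+1)^5$ has root sum $-5$ and sum of squares $-25$. The substitution $v=s+1/s$ reduces the quartic to $v^2+v+1$. The real parts of the roots are

$$-\tfrac14\pm\tfrac14\sqrt{2\sqrt{21}-9}\ \approx\ -0.148,\ -0.352 .$$

Lemma 2 yields the wiring with $K=5$ and $\bar w_{\rm c}\approx14.2$ mentioned in Sec. 2.2.

*Unequal weights.* By [12], the companion matrix of $(s-1)(s+1/n)^n$ is nonnegative with zero diagonal. It, or its transpose, has at most two nonzero entries per row. A positive diagonal similarity makes all row sums equal to one. Multiplied by $\bar w$, this matrix defines a stable inhibitory network for all $\bar w<n=N-1$.

### 4.5 Construction of the sparse networks

We first build a network which has autapses and is stable at every gain. We then remove the autapses, and spread the resulting instability along chains of length of order $K$. The chains are controlled by a discrete multiplier estimate, of the kind used for wave equations [25].

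**Lemma 3.** *Define $T$ on $\mathbb R^n$, $n\ge2$, by $(T\psi)_j=\psi_{j+1}-\psi_{j-1}$, with $\psi_0=\psi_{n+1}=0$. Let $0<\eta\le\frac14$, $0<\gamma\le\eta h/4$ and $Y=\pm hT-\gamma e_1e_1^{\rm T}$. Then*

$$\|e^{-tY}\|\le(1+\eta)\,e^{3\gamma t/n}\qquad(t\ge0).$$

*Proof.* The substitution $\psi_j\to(-1)^j\psi_j$ reverses the sign of $T$. It suffices to consider $\dot\psi=hT\psi+\gamma\psi_1e_1$. Put $\kappa=\gamma/h$, $a_j=1-j/n$ and

$$V=\|\psi\|^2+2\kappa\sum_{j=1}^{n-1}a_j\psi_j\psi_{j+1}-\kappa^2a_1\psi_1^2 .$$

Then $(1-3\kappa)\|\psi\|^2\le V\le(1+2\kappa)\|\psi\|^2$.

Let $g_j=\psi_j^2+\psi_{j-1}\psi_{j+1}$. The term $hT\psi$ contributes $h(g_{j+1}-g_j)$ to the derivative of $\psi_j\psi_{j+1}$. Summation by parts gives

$$\frac{d}{dt}\sum_j a_j\psi_j\psi_{j+1}=-h\psi_1^2+\frac hn\sum_{j=1}^ng_j+\gamma a_1\psi_1\psi_2 .$$

The derivatives of $\|\psi\|^2$ and $\psi_1^2$ are $2\gamma\psi_1^2$ and $2h\psi_1\psi_2+2\gamma\psi_1^2$. Hence

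$$\dot V=\frac{2\gamma}n\sum_jg_j-2\kappa^2\gamma a_1\psi_1^2\le\frac{4\gamma}n\|\psi\|^2\le\frac{5\gamma}nV .$$

The claim follows from $(1+2\kappa)/(1-3\kappa)\le(1+\eta)^2$. ∎

*Proof of Theorem 2.* Fix $0<\eta\le\frac14$ and a power of two $q\ge(4\cdot4320/\eta)^2$.

**Connections between groups.** For each square $m$, there is an $8$-regular multigraph on $m$ vertices with second eigenvalue at most $5\sqrt2$ ([26]; [27, Theorem 8.2]). Label its vertices by $\mathbb Z_m$, double its edges, and add the cycle $a\sim a+1$. The resulting adjacency matrix $\Gamma$ has row sums $18$. The Laplacian $\Delta=18I-\Gamma$ has an orthonormal eigenbasis $v_0,\dots,v_{m-1}$, with $v_0$ constant, $\mu_0=0$ and $1\le\mu_i\le36$ for $i\ge1$.

Put $X=54I-\Delta$. We arrange the neurons in $m^2$ groups, indexed by $(a,b)\in\mathbb Z_m^2$, and define

$$B_{ab,a'b'}=80X_{ba'}+\Delta_{ba'}I_{ab'}-I_{ba'}\Delta_{ab'} .$$

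The first term is a variant of the de Bruijn graph. The last two terms form an antisymmetric matrix, and each is bounded in modulus by $X_{ba'}$. Thus

$$78X_{ba'}\le B_{ab,a'b'}\le82X_{ba'},\qquad B_{ab,ab}=80X_{ab}.\tag{14}$$

All row and column sums of $B$ equal $4320m$. Direct evaluation gives

$$B(v_i\otimes v_j)=\big[80m(54-\mu_i)I_{j0}+\mu_i-\mu_j\big]\,v_j\otimes v_i .$$

Hence $B$ is the orthogonal sum of the scalar $4320m$, an antisymmetric matrix, and the $m-1$ blocks

$$\begin{pmatrix}0&-\mu_i\\p_i&0\end{pmatrix},\qquad p_i=80m(54-\mu_i)+\mu_i,\qquad 1\le\frac{p_i}{\mu_i}\le4320m.\tag{15}$$

**Chains.** Each group has $64q$ neurons, so the state space is $\mathbb R^{m^2}\otimes\mathbb R^{64}\otimes\mathbb R^q$. Let $\sigma_1,\dots,\sigma_{19},\sigma'_1,\dots,\sigma'_{19}$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $64$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $q$.

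For each $a$, list the at most $19$ indices $b_j$ with $X_{ab_j}>0$. The chain $(a,j)$ is the sequence of vectors

$$e_{(a,b)}\otimes\sigma_j,\quad e_{(b,a)}\otimes\sigma_j',\qquad b=b_j,\ b_j+1,\ \dots,\ b_j+m-1,$$

with the single vector $e_{(a,a)}\otimes\sigma'_j$ omitted. Denote its members by $u_1,\dots,u_n$, where $n=2m-1$. The vectors of all chains are mutually orthogonal and have squared norm $64$. They are also orthogonal to every vector which is constant within groups. Define

$$G=B\otimes J_{64q}+\sum_{(a,j)}\Big[-80X_{ab_j}\,u_1u_1^{\rm T}\otimes I_q+\sum_{i=1}^{n-1}\big(u_iu_{i+1}^{\rm T}-u_{i+1}u_i^{\rm T}\big)\otimes H\Big].$$

**$G$ is a regular wiring.** By (14), the terms $u_1u_1^{\rm T}$ cancel the diagonal and leave the entries within each group nonnegative.

Consecutive chain vectors lie in different groups, either $(a,b)$ and $(b,a)$, or $(b,a)$ and $(a,b+1)$. Since $X_{bb}\ge1$ and $X_{b+1,b}\ge1$ for all $b$, the entries of $B$ between such groups are at least $78$ in both directions. A group carries at most $38$ chain vectors. The links of the chains therefore change any entry by at most $76$.

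Thus $G$ is a nonnegative integer matrix with zero diagonal. Its entries are below $10^4$, because $X_{ab}\le54$. The chain terms have zero row and column sums, so $G$ is regular with

$$N=64q\,m^2,\qquad K=64q\cdot4320\,m .$$

**Stability and fluctuations.** The matrix $G$ is the orthogonal sum of $64qB$, a zero matrix, and blocks $Y$ as in Lemma 3. For these blocks, $h=64\sqrt q$ and $\gamma\le\gamma_*:=64\cdot4320\le\eta h/4$. Choose

$$w=\frac{\eta m}{3\gamma_*}.$$

Then $\bar w=Kw=\eta N/192$, and Lemma 3 gives $\|e^{-twY}\|\le(1+\eta)e^{\eta t}$.

The exponential of any real multiple of a block (15) has squared Frobenius norm at most $2+p_i/\mu_i$. On all other blocks, $e^{-twG}$ has norm at most one. Since $4320m^2\le\eta N$,

$$\big\|e^{-t(I+wG)}\big\|_F^2\le\big[(1+\eta)^2N+4320m^2\big]e^{-2(1-\eta)t}\le(1+2\eta)^2N\,e^{-2(1-\eta)t}.$$

This proves stability. The matrix $M^{-1}$ is the Laplace transform of $e^{-t(I+wG)}$ at $i\omega\tau$, so

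$$\frac1N\operatorname{tr}C(\omega)=\frac{\rho^2}N\|M^{-1}\|_F^2\le\rho^2\Big(\frac{1+2\eta}{1-\eta}\Big)^2 .$$

Similarly,

$$\frac1N\sum_i\operatorname{Var}r_i=\frac{\rho^2}{N\tau}\int_0^\infty\big\|e^{-t(I+wG)}\big\|_F^2\,dt\le\frac{\rho^2}{2\tau}\,\frac{(1+2\eta)^2}{1-\eta}.$$

For sufficiently small $\eta$, these bounds give (6). ∎

*Proof of the Corollary.* The upper bound is (4). For the lower bound, we make the wirings of Theorem 2 simple, with $\eta=\frac14$.

The number $R=2^{14}$ divides their in-degree and exceeds all their entries. List the synapses of each column by target, and deal them cyclically into $R$ piles. This gives $G=G_1+\dots+G_R$, where the $G_i$ are $0/1$ matrices with zero diagonal and equal column sums. The block matrix with $R$ identical block rows $(G_1,\dots,G_R)$ is a regular simple wiring. It has the same in-degree and nonzero eigenvalues as $G$, and $R$ times as many neurons.

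Now take the largest square $m$ allowed by the bounds on size and in-degree. Consecutive squares have bounded ratio, so the gain is at least a constant times $\min(N,K^2)$. If no $m\ge4$ is allowed, then $\min(N,K^2)$ is bounded, and two mutually inhibiting neurons suffice. ∎
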